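# SHORT PROOFS OF MINIMAXITY FOR RESTRICTED LOCATION AND SCALE PARAMETERS

Claude

*Autonomous unpublished manuscript*

Simpler proofs are given for the two principal results of Kubokawa (2004). The first says that the best equivariant estimator in a location, scale or location-scale family, whenever it exists, stays minimax under lower-bound restrictions on the parameters. The loss is invariant squared error for the location and entropy loss for the scale. All cases follow from one inequality for the average risk, with no sequence of Bayes estimators and no appeal to the Hunt–Stein theorem. The second result gives a class of minimax estimators of a positive normal mean with unknown variance under invariant squared error. Two integrations by parts reduce its dominance assertion to the monotone likelihood ratio of the noncentral $t$ distribution.

*Key words and phrases:* Equivariant estimator, location-scale family, minimaxity, monotone likelihood ratio, noncentral $t$ distribution, restricted parameter.

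## 1. Introduction

Minimax estimation under a one-sided restriction goes back to Katz (1961) for a normal mean with known variance. General location families were studied by Farrell (1964) and by Marchand and Strawderman (2005). Kubokawa (2004) treated the following three models for $\boldsymbol X=(X_1,\dots,X_n)$, where $f$ is a known density on $\mathbb R^n$ and scalars act on vectors coordinatewise.

**[1] Location family.** The density is $f(\boldsymbol x-\mu)$, and for a given real $a_0$ the parameter lies in
$$A=\{\mu\mid \mu>a_0\}.$$

**[2] Scale family.** The density is $\sigma^{-n}f(\boldsymbol x/\sigma)$, and for a given $b_0>0$ the parameter lies in
$$B=\{\sigma\mid \sigma>b_0\}.$$

**[3] Location-scale family.** The density is $\sigma^{-n}f((\boldsymbol x-\mu)/\sigma)$, and for given $b_0\ge0$, $c_0\ge0$ and $-\infty\le a_0<\infty$ the parameter lies in
$$C=\{(\mu,\sigma)\mid \mu>c_0\sigma+a_0,\ \sigma>b_0\}.$$

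His Theorems 2.1, 2.3, 3.1 and 3.3 state that the best equivariant estimator is minimax on these sets, under invariant squared error for $\mu$ and entropy loss for $\sigma$. Following Girshick and Savage (1951), he computes a sequence of Bayes estimators, rescales the parameters, discards a boundary strip, shows that the estimators converge, and applies Fatou's lemma. Maruyama and Strawderman (2018) streamlined this scheme for unrestricted problems by using Gaussian priors, but kept the convergence step. Marchand and Strawderman (2012) gave a short reduction for general losses. It takes as inputs the unrestricted minimax theorem (Kiefer (1957)) and the existence of least favorable sequences of priors.

In Section 2 we remove the convergence step. We weight the loss so that the equivariant estimator itself is exactly optimal, and what remains is to measure the overlap of an interval with its translate. Section 3.1 does the same with a rectangle. For the pure location family the saving over the Gaussian-prior proof is modest. The gain is that one short argument covers all four theorems, including the location-scale ones, and assumes no earlier minimax result. The weights come from the classical representation of a centered distribution as a mixture of centered two-point distributions, familiar from Skorokhod embedding; see Pinelis (2008). The use of large, nearly invariant sets is also classical and underlies the Hunt–Stein theorem.

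The other principal result of Kubokawa (2004), his Theorem 3.2, gives minimax estimators of a positive normal mean with unknown variance. Its proof rests on an inequality established by separating two cases, expanding in power series, splitting even and odd terms, and bounding incomplete beta integrals. The closest later work is Jafari Jozani, Marchand and Strawderman (2014), who reproved the result and extended it to other losses and models. They differentiate with respect to the noncentrality parameter and show that the derivative changes sign once. This brings in an auxiliary family of densities and a separate bound on the generalized Bayes estimator.

In Section 3.2 we keep the integral expression of risk difference (IERD) of Kubokawa (1994), but evaluate its integrand in terms of the noncentral $t$ density and distribution function. The required inequality then becomes the classical likelihood ratio ordering of that family (Kruskal (1954)), whose short proof we include. No case distinction, series expansion or sign-change analysis is needed.

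The theorems below are Kubokawa's, and the contribution lies in their proofs. We do not revisit his other dominance results or the later extensions to other losses.

## 2. Location and Scale Families

### 2.1. A lower bound for the average risk

Write $\omega=(\mu,\sigma)$. In families [1], [2] and [3], respectively, let $\Omega$ be
$$\mathbb R\times\{1\},\qquad \{0\}\times(0,\infty),\qquad \mathbb R\times(0,\infty),$$
and let $\nu$ be the measure $d\mu$, $d\sigma/\sigma$, $d\mu\,d\sigma/\sigma$. In every case the density is $p_\omega(\boldsymbol x)=\sigma^{-n}f((\boldsymbol x-\mu)/\sigma)$. For $\eta=(t,s)\in\Omega$, put
$$\omega\boldsymbol z=\mu+\sigma\boldsymbol z,\qquad \omega\eta=(\mu+\sigma t,\ \sigma s),\qquad e=(0,1).$$
Thus $\boldsymbol X=\omega\boldsymbol Z$, where $\boldsymbol Z$ has density $f$.

The losses for estimating $\mu$ (in [1] and [3]) and $\sigma$ (in [2] and [3]) are, respectively,
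$$L(\omega,d)=\frac{(d-\mu)^2}{\sigma^2}\qquad\text{and}\qquad L(\omega,d)=\frac d\sigma-\log\frac d\sigma-1\quad(d>0).\tag{2.1}$$
Let $R(\omega,\delta)=E_\omega[L(\omega,\delta(\boldsymbol X))]$. Both losses are convex in $d$, so randomized estimators need not be considered. The corresponding best equivariant estimators are
$$\delta^U(\boldsymbol x)=\frac{\int\mu\sigma^{-2}p_\omega(\boldsymbol x)\,d\nu(\omega)}{\int\sigma^{-2}p_\omega(\boldsymbol x)\,d\nu(\omega)}
\qquad\text{and}\qquad
\delta^U(\boldsymbol x)=\frac{\int p_\omega(\boldsymbol x)\,d\nu(\omega)}{\int\sigma^{-1}p_\omega(\boldsymbol x)\,d\nu(\omega)}.\tag{2.2}$$
Our only assumption on $f$ is that *the estimator under consideration exists*: at $\boldsymbol x=\boldsymbol Z$, with probability one, its two integrals converge absolutely and its denominator is positive.

The substitution $\eta\mapsto\omega\eta$ changes $\nu$ by a constant factor, and $p_{\omega\eta}(\omega\boldsymbol z)=\sigma^{-n}p_\eta(\boldsymbol z)$. Hence the set on which $\delta^U$ exists is invariant, and we take it as the sample space. The same substitution shows that $\delta^U(\omega\boldsymbol z)$ equals $\mu+\sigma\delta^U(\boldsymbol z)$ in the first case and $\sigma\delta^U(\boldsymbol z)$ in the second. The loss of $\delta^U$ is therefore $L_0=L(e,\delta^U(\boldsymbol Z))$ for every $\omega$, and its risk is the constant $R_0=E[L_0]\le\infty$.

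Let $\ell_{\boldsymbol x}(\omega)$ be the derivative of $L(\omega,d)$ in $d$ at $d=\delta^U(\boldsymbol x)$. It equals $2(\delta^U(\boldsymbol x)-\mu)/\sigma^2$ in the first case and $1/\sigma-1/\delta^U(\boldsymbol x)$ in the second. In both cases,
$$\int\ell_{\boldsymbol x}(\omega)p_\omega(\boldsymbol x)\,d\nu(\omega)=0,\qquad \ell_{\omega\boldsymbol z}(\omega\eta)=\ell_{\boldsymbol z}(\eta)/\sigma.\tag{2.3}$$

**Lemma 2.1.** *There is a random element $(U,V)$ of $\Omega$, defined jointly with $\boldsymbol Z$, such that for every estimator $\delta$ and every Borel set $K\subset\Omega$,*
$$\int_K R(\omega,\delta)\,d\nu(\omega)\ \ge\ E\Big[L_0\cdot\nu\{(\mu,\sigma)\in K\mid(\mu+\sigma U,\ \sigma V)\in K\}\Big].\tag{2.4}$$

**Proof.** Fix $\boldsymbol x$. By (2.3), the positive and negative parts of $\ell_{\boldsymbol x}(\omega)p_\omega(\boldsymbol x)\,d\nu(\omega)$ have the same finite mass $c(\boldsymbol x)$. This mass is positive, since $\ell_{\boldsymbol x}$ vanishes only on a $\nu$-null set. Normalize the two parts to probability measures $Q^+_{\boldsymbol x}$ and $Q^-_{\boldsymbol x}$, and define a weight in $[0,1]$ by
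$$h_{\boldsymbol x}(\omega)=\begin{cases}Q^-_{\boldsymbol x}(K)&\text{if }\ell_{\boldsymbol x}(\omega)>0,\\ Q^+_{\boldsymbol x}(K)&\text{otherwise.}\end{cases}$$
With this weight the two parts still cancel on $K$:
$$\int_K h_{\boldsymbol x}(\omega)\ell_{\boldsymbol x}(\omega)p_\omega(\boldsymbol x)\,d\nu(\omega)=c(\boldsymbol x)\{Q^-_{\boldsymbol x}(K)Q^+_{\boldsymbol x}(K)-Q^+_{\boldsymbol x}(K)Q^-_{\boldsymbol x}(K)\}=0.$$
Since $L$ is nonnegative and convex,
$$L(\omega,\delta(\boldsymbol x))\ge h_{\boldsymbol x}(\omega)\big\{L(\omega,\delta^U(\boldsymbol x))+(\delta(\boldsymbol x)-\delta^U(\boldsymbol x))\,\ell_{\boldsymbol x}(\omega)\big\}.$$
Multiply by $p_\omega(\boldsymbol x)$ and integrate over $K$, which removes the last term. Integrating next over $\boldsymbol x$ gives
$$\int_K R(\omega,\delta)\,d\nu(\omega)\ge\int_K E[L_0\,h_{\omega\boldsymbol Z}(\omega)]\,d\nu(\omega).\tag{2.5}$$

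Given $\boldsymbol Z$, draw $(U,V)$ from $Q^-_{\boldsymbol Z}$ if $\ell_{\boldsymbol Z}(e)>0$, and from $Q^+_{\boldsymbol Z}$ otherwise. By (2.3), $\ell_{\omega\boldsymbol z}(\omega)$ has the sign of $\ell_{\boldsymbol z}(e)$, and the substitution $\eta\mapsto\omega\eta$ gives $Q^\pm_{\omega\boldsymbol z}(K)=Q^\pm_{\boldsymbol z}\{\eta\mid\omega\eta\in K\}$. Hence
$$h_{\omega\boldsymbol Z}(\omega)=P\{(\mu+\sigma U,\ \sigma V)\in K\mid\boldsymbol Z\},$$
and Tonelli's theorem turns (2.5) into (2.4). ∎

### 2.2. Minimaxity on a half-line

Since $(U,V)$ does not depend on $K$, it remains only to choose $K$ large. Write $u_+=\max(u,0)$.

**Theorem 2.1.** *Suppose that $\delta^U$ exists. It is minimax on $A$ in family [1] under squared error, and on $B$ in family [2] under entropy loss. In each case the minimax risk is $R_0$.*

**Proof.** Let $\delta$ be any estimator and let $k>0$. Apply (2.4) to $a_0<\mu<a_0+k$ in family [1], and to $b_0<\sigma<b_0e^k$ in family [2]. Dividing by $\nu(K)=k$, we obtain
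$$\sup_A R(\omega,\delta)\ge E\Big[L_0\Big(1-\frac{|U|}k\Big)_+\Big],\qquad \sup_B R(\omega,\delta)\ge E\Big[L_0\Big(1-\frac{|\log V|}k\Big)_+\Big].$$
By monotone convergence, each bound increases as $k\to\infty$ to $R_0$, the constant risk of $\delta^U$. ∎

## 3. The Location-Scale Family

### 3.1. Minimaxity for the location and for the scale

A single rectangle inside $C$ serves for both estimation problems.

**Theorem 3.1.** *In family [3], consider estimating either $\mu$ or $\sigma$ under the corresponding loss in (2.1). If $\delta^U$ exists, then it is minimax on $C$, and the minimax risk is $R_0$.*

**Proof.** Fix $b>b_0$. For $k>0$, put $M=be^k$ and choose a real $a>a_0+c_0M$. The rectangle
$$K=(a,\ a+kM)\times(b,\ M)$$
lies in $C$, and $\nu(K)=kM\cdot k$.

The set of $\sigma$ for which both $\sigma$ and $\sigma V$ lie in $(b,M)$ has $d\sigma/\sigma$-measure $(k-|\log V|)_+$. For each such $\sigma$, the set of $\mu$ for which both $\mu$ and $\mu+\sigma U$ lie in $(a,a+kM)$ has length $(kM-\sigma|U|)_+\ge M(k-|U|)_+$. Thus (2.4) gives, for every estimator $\delta$,
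$$\sup_C R(\omega,\delta)\ge E\Big[L_0\Big(1-\frac{|U|}k\Big)_+\Big(1-\frac{|\log V|}k\Big)_+\Big].$$
The right side increases to $R_0$ as $k\to\infty$. ∎

### 3.2. A class of minimax estimators of a positive normal mean

Let $m\ge1$ be an integer, and let
$$X\sim\mathcal N(\theta,\sigma^2),\qquad S\sim\sigma^2\chi^2_m$$
be independent, with $\theta>0$ and $\sigma>0$ unknown. The loss is $(\hat\theta-\theta)^2/\sigma^2$.

This is the canonical form of a normal sample of size $n=m+1$: $X$ is $\sqrt n$ times the sample mean, $S$ is the residual sum of squares, and $\theta=\sqrt n\,\mu$. For such a sample the estimator (2.2) of $\mu$ exists and, by symmetry, is the sample mean. Theorem 3.1 with $a_0=b_0=c_0=0$ therefore shows that $X$ is minimax, with constant risk $1$.

Put $W=X/\sqrt S$. We consider
$$\hat\theta_\phi=X-\sqrt S\,\phi(W),$$
where $\phi$ is absolutely continuous on bounded intervals. Define
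$$\phi^m(w)=\frac{\int_0^\infty\!\int_{-\infty}^w y\,v^{(m+1)/2}e^{-v(1+y^2)/2}\,dy\,dv}{\int_0^\infty\!\int_{-\infty}^w v^{(m+1)/2}e^{-v(1+y^2)/2}\,dy\,dv}
=-\frac{(1+w^2)^{-(m+1)/2}}{(m+1)\int_{-\infty}^w(1+y^2)^{-(m+3)/2}\,dy},\tag{3.1}$$
where the second form follows by integrating out $v$. It shows that $|\phi^m(w)|$ is at most a constant times $1+|w|$. (For $w\le-1$, keep only the range $2w<y<w$ in the denominator.)

**Theorem 3.2.** *Suppose that*

(a) *$\phi$ is nondecreasing,*

(b) *$\phi(w)\to0$ as $w\to\infty$,*

(c) *$\phi(w)\ge\phi^m(w)$ for all $w$.*

*Then the risk of $\hat\theta_\phi$ is at most that of $X$ for all $\theta>0$ and $\sigma>0$, so $\hat\theta_\phi$ is minimax. The inequality is strict unless $\phi\equiv0$.*

**Proof.** The risks depend only on $\lambda=\theta/\sigma$, so take $\sigma=1$. With $\Phi$ the standard normal distribution function, $W$ has distribution function and density
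$$G_\lambda(w)=E[\Phi(w\sqrt S-\lambda)],\qquad g_\lambda(w)=E[\sqrt S\,\Phi'(w\sqrt S-\lambda)].$$
The normal and chi-square integrations by parts give
$$E[\sqrt S(X-\lambda)I(W\le w)]=-g_\lambda(w),\qquad E[S\,I(W\le w)]=mG_\lambda(w)+wg_\lambda(w).\tag{3.2}$$
The first uses $\int_{-\infty}^u x\Phi'(x)\,dx=-\Phi'(u)$. The second is $E[(S-m)\psi(\sqrt S)]=E[\sqrt S\,\psi'(\sqrt S)]$ with $\psi(r)=\Phi(wr-\lambda)$, which holds because $(r^me^{-r^2/2})'=(m-r^2)r^{m-1}e^{-r^2/2}$.

Set
$$H_\lambda(w)=\frac{E[S\,I(W\le w)]}{g_\lambda(w)}=w+m\,\frac{G_\lambda(w)}{g_\lambda(w)}>0.$$
At $\lambda=0$ the density of $(W,S)$ is proportional to $v^{(m-1)/2}e^{-v(1+y^2)/2}$. So the first ratio in (3.1) is the ratio of the two expectations in (3.2) at $\lambda=0$, that is,
$$\phi^m=-1/H_0.\tag{3.3}$$

Substituting $u=\sqrt{S(1+w^2)}$ in the formula for $g_\lambda$ shows that, as a function of $w$,
$$\frac{g_\lambda(w)}{g_0(w)}\ \propto\ \int_0^\infty u^m\exp\Big(-\frac{u^2}2+\frac{\lambda uw}{\sqrt{1+w^2}}\Big)du.$$
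For $\lambda>0$ this is strictly increasing. Integrating $g_\lambda(y)<g_0(y)g_\lambda(w)/g_0(w)$ over $y<w$ gives $G_\lambda/g_\lambda<G_0/g_0$, or
$$H_\lambda<H_0.\tag{3.4}$$

Finally, by (b),
$$\phi(W)=-\int\phi'(w)I(W\le w)\,dw,\qquad \phi(W)^2=-2\int\phi(w)\phi'(w)I(W\le w)\,dw.$$
Using (3.2), and then (a), (c) and (3.3), we find that the risk of $X$ minus that of $\hat\theta_\phi$ is
$$\begin{aligned}
\Delta&=E\big[2\sqrt S(X-\lambda)\phi(W)-S\phi(W)^2\big]\\
&=2\int\phi'(w)g_\lambda(w)\{1+\phi(w)H_\lambda(w)\}\,dw\\
&\ge2\int\phi'(w)g_\lambda(w)\Big\{1-\frac{H_\lambda(w)}{H_0(w)}\Big\}\,dw.
\end{aligned}$$
Fubini's theorem applies because $\phi'$ and $\phi\phi'$ have constant sign, and because $\phi^m\le\phi\le0$ bounds $\sqrt S\,|\phi(W)|$ by a constant times $\sqrt S+|X|$. By (3.4), the last integral is nonnegative. It is positive unless $\phi'=0$ almost everywhere, which by (b) means $\phi\equiv0$. ∎

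As Jafari Jozani, Marchand and Strawderman (2014) note, $\phi^m(w)$ is the mean of the density proportional to $(1+y^2)^{-(m+3)/2}$ on $y\le w$. It is therefore nondecreasing, tends to $0$, and is at most $\min(w,0)$. Hence both $\phi=\phi^m$ and $\phi(w)=\min(w,0)$ satisfy (a)–(c). The former gives the generalized Bayes estimator for the prior $d\theta\,d\sigma^2/\sigma^2$ on $\theta>0$, as the substitution $y=(X-\theta)/\sqrt S$, $v=S/\sigma^2$ shows. The latter gives the truncated estimator $\max(X,0)$.
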